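# Nonlinear Tracking without Measured Scheduling: An LMI Hierarchy for the Optimal Dimension-Free Gain in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Linear Parameter-Varying* (LPV) synthesis on the differential form of a nonlinear plant gives tracking controllers by convex optimization. However, these controllers need the state-dependent scheduling variable to be measured. This paper studies what can be achieved from the measured output alone. We consider discrete-time plants made of a linear part and known, globally Lipschitz nonlinearities of the state. Performance is the $\ell_2$-gain relative to an arbitrary target trajectory, supplied without preview. We introduce a hierarchy of *Linear Matrix Inequalities* (LMIs) whose multipliers increase with a time lag. Every solution yields a finite-order controller that solves one strongly monotone equation per sample. Its guarantee is dimension-free: it holds for any number of copies of the linear part, coupled by any nonlinearities with the given Lipschitz bounds. We then prove a converse, under a regularity assumption that arbitrarily small additional weights enforce. The LMI values converge to the worst case, over this class of plants, of the best gain of any deterministic causal controller that knows the plant exactly. If this gain is finite, the error at level $k$ is $O(1/k)$. Level zero consists of classical gain-scheduling conditions and can miss the optimum by an arbitrarily large factor.

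## I. Introduction

A long-standing aim of nonlinear control is an output-feedback design method that is convex, permits performance shaping, and is optimal in a precise sense, as $H_\infty$ synthesis is for linear plants. The LPV framework [5]–[7] provides the first two properties. For tracking and rejection, it should be applied to the differential form of the plant [4]. Koelewijn, Tóth, Nijmeijer and Weiland [1] developed this idea into a design procedure, building on the path-integral controllers of [3]. A discrete-time version is given in [2].

The controllers of [1], [2] evaluate the scheduling map on the segment between the target state and the true state. They therefore need exact measurements of the states that enter the nonlinearity. Two questions remain. Which performance can be guaranteed if only the output of the generalized plant is available? And how much does a convex design lose against an arbitrary nonlinear controller?

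Several lines of work address parts of these questions. Chu and Glover [8] and Petersen [9] place a copy of the nonlinearity in the controller and obtain sufficient conditions for performance. Contracting observers and contracting state feedback can be combined to give exponential stability and robustness bounds [10]. Youla-type parameterizations give tube bounds under disturbances [11], and moving-horizon estimators admit LMI certificates of robust stability [12]. These results do not identify the best achievable gain. The information-state approach [13] is exact, but it requires dynamic programming on a function space.

This paper answers both questions for discrete-time Lipschitz plants, in the worst case over a dimension-free class. There are three contributions:

(i) We give a hierarchy of LMIs, with size linear in the level $k$, whose multipliers form a nondecreasing sequence.

(ii) We turn every solution into a controller that needs no scheduling measurement. It re-evaluates the nonlinearity at revised estimates of the last $k+1$ states.

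(iii) Under a regularity assumption, we prove a matching lower bound. It holds for all deterministic causal controllers without target preview, with no restriction on order, continuity or storage function.

The lower bound concerns the class of plants, and an individual plant may allow a smaller gain. Exactness after replicating the linear part is a familiar notion for the structured singular value [14] and for optimization algorithms [15]. Our proof borrows the superposition of time shifts from [16], resisting oracles from [17], and the use of Kirszbraun's theorem for worst-case constructions from [18]. To our knowledge, the ordered multipliers, the resulting controller and the converse are new.

Section II gives preliminaries and Section III states the problem. Section IV contains the synthesis method and its optimality. Examples and conclusions follow in Sections V and VI. The proofs are in the appendices.

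*Notation.* Signals take values in real matrices with $d$ columns, where $d=1$ is the usual case. We write $\langle a,b\rangle=\operatorname{tr}(a^\top b)$ and $|a|^2=\langle a,a\rangle$. For a symmetric, possibly indefinite $X$, we write $|a|_X^2=\langle a,Xa\rangle$. The spectral norm is $\|\cdot\|$. A quadratic form $G$ on vectors is extended to matrices by summing over columns, and $G(\cdot,\cdot)$ is its symmetric bilinear form. Inequalities between vectors are entrywise. *Nonexpansive* means Lipschitz with constant one.

## II. Preliminaries

### A. Plants and their differential form

Consider the generalized plant

$$
\begin{aligned}
x(t+1)&=Ax(t)+B_{\rm p}p(t)+B_{\rm w}w(t)+B_{\rm u}u(t),\\
z(t)&=C_{\rm z}x(t)+D_{\rm zp}p(t)+D_{\rm zw}w(t)+D_{\rm zu}u(t),\\
y(t)&=C_{\rm y}x(t)+D_{\rm yw}w(t),\\
p_i(t)&=\varphi_i(C_ix(t)),\qquad i=1,\dots,m.
\end{aligned}\tag{1}
$$

Here $w$ is the generalized disturbance, $z$ the performance output, $u$ the control input and $y$ the measurement. We put $p=\operatorname{col}(p_1,\dots,p_m)$ and $C_{\rm q}=\operatorname{col}(C_1,\dots,C_m)$, and we assume $C_i\neq0$. The matrices in (1) are fixed throughout. The set $\Phi_d$ consists of all tuples $\varphi=(\varphi_1,\dots,\varphi_m)$ of nonexpansive maps on signals with $d$ columns.

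For $d=1$, (1) covers every plant of [2, eq. (7)] whose nonlinearities are globally Lipschitz. For $d>1$, it describes $d$ copies of the linear part, coupled through $\varphi$. If $\varphi$ is differentiable, the differential form of (1) is an LPV system with

$$\delta p_i=\Delta_i(C_i\,\delta x),\qquad \|\Delta_i\|\le1,$$

scheduled by the Jacobians $\Delta_i=\partial\varphi_i(C_ix)$. We assume neither that these Jacobians exist nor that they are measured.

### B. Known results

We use three standard facts.

**(K1)** *Kirszbraun's theorem* [19]. A nonexpansive map from any subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.

**(K2)** *Finsler's lemma* [20]. If a quadratic form $G$ is negative definite on $\ker L$, then $G(a)-\kappa|La|^2$ is negative definite for all sufficiently large $\kappa$.

**(K3)** *Theorem of alternatives* [20]. Let $\mathcal A$ be an affine map into the symmetric matrices. If no value of $\mathcal A$ is negative definite, there is a nonzero $\Theta\succeq0$ such that $\operatorname{tr}(\Theta\mathcal A(\cdot))$ is a nonnegative constant.

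## III. Problem Statement

A *target* is any solution $(x^*,p^*,w^*,u^*,z^*,y^*)$ of (1). As in the realization of [1], [2], the controller receives $x^*$, $u^*$ and $y^*$ online.

**Definition 1 (Controller).** A controller is any sequence of maps that determine $u(t)$ from the values of $(y,x^*,u^*,y^*)$ at times $0,\dots,t$. It may depend on $d$ and $\varphi$ in any way.

**Definition 2 (Universal gain, cf. [3]).** The universal gain of a closed loop is the infimum of all $\gamma>0$ such that

$$\sum_{t=0}^T|z(t)-z^*(t)|^2\le\gamma^2\sum_{t=0}^T|w(t)-w^*(t)|^2$$

for all targets, all $w$ and all $T$, whenever $x(0)=x^*(0)$.

This compares each closed-loop trajectory with the target. It does not compare two arbitrary closed-loop trajectories.

**Problem Statement 1.** Let $\gamma(\varphi)$ be the infimum of the universal gain over all controllers for (1). Determine

$$\gamma_\star=\sup_{d\ge1}\ \sup_{\varphi\in\Phi_d}\gamma(\varphi)\in[0,\infty].\tag{2}$$

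For each $\gamma>\gamma_\star$, construct controllers with universal gain at most $\gamma$.

In (2), the controller is chosen after the plant. Thus $\gamma_\star$ is the best guarantee that can follow from the linear part and the Lipschitz bounds, independently of $d$, when the controller knows the nonlinearity exactly.

The following assumption is needed only for the lower bound.

**Assumption 1 (Regularity).** There are matrices $L_{\rm w}$ and $L_{\rm z}$ with

$$B_{\rm w}L_{\rm w}=I,\qquad D_{\rm yw}L_{\rm w}=0,\qquad L_{\rm z}\begin{bmatrix}C_{\rm z}&D_{\rm zp}&D_{\rm zw}&D_{\rm zu}\end{bmatrix}=\begin{bmatrix}I&0&0&0\end{bmatrix}.$$

Any plant satisfies this after adding a process disturbance $\epsilon w'$ and a performance output $\epsilon x$, for any $\epsilon>0$. We call this *regularization*.

## IV. Output-Feedback Controller Synthesis

### A. Main concept

The design has three steps.

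1. *Synthesis step.* Choose a level $k\ge0$ and solve the LMIs (4)–(6).
2. *Estimator step.* Use the solution to build an estimator of the last $k+1$ deviations from the target.
3. *Realization step.* Apply a full-information feedback gain to the most recent estimate.

Theorems 1 and 2 show that the controller is well defined and attains the synthesized gain. Theorems 3 and 4 show that, under Assumption 1, the procedure solves Problem 1.

### B. Synthesis conditions

Let

$$a=\operatorname{col}(a^{\rm x},a^{\rm p},a^{\rm w})=\operatorname{col}(x-x^*,\,p-p^*,\,w-w^*),$$

and let $a^{{\rm p}_i}$ denote the blocks of $a^{\rm p}$. Define

$$F=\begin{bmatrix}A&B_{\rm p}&B_{\rm w}\end{bmatrix},\quad H=\begin{bmatrix}C_{\rm z}&D_{\rm zp}&D_{\rm zw}\end{bmatrix},\quad C=\begin{bmatrix}C_{\rm y}&0&D_{\rm yw}\end{bmatrix},$$

$$M=\begin{bmatrix}A&B_{\rm p}&B_{\rm w}\\C_{\rm q}&0&0\\C_{\rm z}&D_{\rm zp}&D_{\rm zw}\end{bmatrix},\qquad B=\begin{bmatrix}B_{\rm u}\\0\\D_{\rm zu}\end{bmatrix}.$$

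Then

$$a^{\rm x}(t+1)=Fa+B_{\rm u}(u-u^*),\quad z-z^*=Ha+D_{\rm zu}(u-u^*),\quad y-y^*=Ca.\tag{3}$$

For $\beta=\operatorname{col}(\beta^{\rm x},\beta^{\rm q},\beta^{\rm z})$, we always write $\alpha=M^\top\beta=\operatorname{col}(\alpha^{\rm x},\alpha^{\rm p},\alpha^{\rm w})$. For $\gamma>0$, introduce the quadratic forms

$$
\begin{aligned}
\sigma_i(a)&=|C_ia^{\rm x}|^2-|a^{{\rm p}_i}|^2, & \ell_\gamma(a)&=\gamma^{-1}|Ha|^2-\gamma|a^{\rm w}|^2,\\
\hat\sigma_i(\beta)&=|\alpha^{{\rm p}_i}|^2-|\beta^{{\rm q}_i}|^2, & \hat\ell_\gamma(\beta)&=\gamma^{-1}|\alpha^{\rm w}|^2-\gamma|\beta^{\rm z}|^2.
\end{aligned}
$$

For $S\in\mathbb R^m$, write $S\cdot\sigma=\sum_iS_i\sigma_i$.

**Definition 3 (Level $k$).** Level $k$ is *feasible at* $\gamma$ if there are symmetric matrices $Y,X_0,\dots,X_k$ and vectors $R,S_0,\dots,S_k\in\mathbb R^m$ such that, with $X_{k+1}:=X_k$,

$$|\alpha^{\rm x}|_Y^2-|\beta^{\rm x}|_Y^2+R\cdot\hat\sigma(\beta)+\hat\ell_\gamma(\beta)<0\qquad\text{for }0\ne\beta\in\ker B^\top,\tag{4}$$

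$$|Fa|_{X_j}^2-|a^{\rm x}|_{X_{j+1}}^2+S_j\cdot\sigma(a)+\ell_\gamma(a)<0\qquad\text{for }0\ne a\in\ker C,\ \ 0\le j\le k,\tag{5}$$

$$\begin{bmatrix}X_0&I\\I&Y\end{bmatrix}\succeq0,\qquad\begin{bmatrix}S_{0,i}&1\\1&R_i\end{bmatrix}\succeq0\ \ \text{for all }i,\qquad S_0\le S_1\le\dots\le S_k.\tag{6}$$

The infimum of the feasible $\gamma$ is denoted by $\gamma_k$, with $\inf\emptyset=\infty$.

After a Schur complement, computing $\gamma_k$ is a semidefinite program that does not involve $d$ or $\varphi$. Repeating $(X_k,S_k)$ shows that $\gamma_{k+1}\le\gamma_k$.

**Remark 1 (Interpretation).** Inequality $j$ in (5) describes the part of the deviation that the controller will learn $j+1$ samples from now. Two trajectories that remain indistinguishable for $j$ more samples differ only in the parts with index at least $j$. The Lipschitz inequality for such a pair adds a multiplier to all these parts. This explains the ordering in (6).

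**Remark 2 (Relation to gain scheduling).** Level zero consists of the conditions of [5], [6], with one scalar scaling per block. Suppose that its second condition in (6) is replaced by $S_0,R>0$. Substituting $a^{{\rm p}_i}=\Delta_i(C_ia^{\rm x})$ and $\beta^{{\rm q}_i}=\Delta_i^\top(\alpha^{{\rm p}_i})$ then gives the usual conditions for LPV synthesis with a constant storage function [7]. This is the kind of synthesis used in [1], [2].

### C. Controller realization

Fix a solution of level $k$ at $\gamma$. Put

$$P=Y^{-1},\qquad\lambda_i=1/R_i,\qquad\mu_0=S_0-\lambda,\qquad\mu_j=S_j-S_{j-1}\quad(j\ge1).$$

By (6), we have $X_0\succeq P\succ0$, $\lambda>0$ and $\mu_j\ge0$. Define

$$Q(a,u)=|Fa+B_{\rm u}u|_P^2-|a^{\rm x}|_P^2+\lambda\cdot\sigma(a)+\gamma^{-1}|Ha+D_{\rm zu}u|^2-\gamma|a^{\rm w}|^2.$$

A minimizer over $u$ is $u=Ka$, where

$$K=-\big(B_{\rm u}^\top PB_{\rm u}+\gamma^{-1}D_{\rm zu}^\top D_{\rm zu}\big)^\dagger\big(B_{\rm u}^\top PF+\gamma^{-1}D_{\rm zu}^\top H\big).$$

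**Lemma 1 (Full-information feedback).** For $Y\succ0$ and $R>0$, condition (4) holds if and only if $G(a):=-Q(a,Ka)$ is positive definite.

*Proof.* See Appendix A.

Next, we build the weight of the estimator. Let

$$g_j(a,x^+)=\ell_\gamma(a)+S_j\cdot\sigma(a)+(j+1)\varepsilon|a|^2-\kappa\big(|Ca|^2+|x^+-Fa|^2\big).$$

By (5) and (K2), we can fix a large $\kappa$ and then a small $\varepsilon>0$ such that

$$|x^+|_{X_j}^2-|a^{\rm x}|_{X_{j+1}}^2+g_j(a,x^+)\le0\qquad\text{for all }a,\ x^+\text{ and }0\le j\le k.\tag{7}$$

A *window* is a tuple $\mathbf a=(a_0,\dots,a_k)$, where $a_j$ stands for $a(t-j)$. Let $\mathcal E$ be the space of windows $\mathbf e$ with $Ce_0=0$. Define

$$\Pi\mathbf a=(a_0^{\rm x},a_1,\dots,a_k),\qquad\mathcal S(\mathbf a,u)=(Fa_0+B_{\rm u}u,\,a_0,\dots,a_{k-1}).$$

On tuples $\xi=(a_0^{\rm x},a_1,\dots,a_k)$, define the quadratic form

$$Z(\xi)=|a_k^{\rm x}|_{X_k}^2-\sum_{j=1}^kg_{j-1}(a_j,a_{j-1}^{\rm x})-|a_0^{\rm x}|_P^2.$$

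**Lemma 2 (Estimator storage).** The form $Z$ is positive semidefinite, and every $\mathbf e\in\mathcal E$ satisfies

$$Q(e_0,0)+Z(\mathcal S(\mathbf e,0))-Z(\Pi\mathbf e)+\sum_{j=0}^k\mu_j\cdot\sigma(e_j)\le-\varepsilon|\mathbf e|^2.\tag{8}$$

*Proof.* See Appendix B.

The controller uses the nonlinearity centered at the target,

$$\psi_{s,i}(x)=\varphi_i\big(C_i(x^*(s)+x)\big)-\varphi_i\big(C_ix^*(s)\big),$$

with $\psi_{s,i}=0$ for $s<0$. At time $t$, a window $\hat{\mathbf a}$ has the residuals

$$r_{j,i}(\hat{\mathbf a})=\hat a_j^{{\rm p}_i}-\psi_{t-j,i}(\hat a_j^{\rm x}).$$

The controller stores the last $k$ target states and a state $\hat\xi$, with $\hat\xi(0)=0$. At time $t$, it finds $\hat{\mathbf a}$ with $C\hat a_0=y(t)-y^*(t)$ and

$$G(\hat a_0,e_0)+Z\big(\Pi\hat{\mathbf a}-\hat\xi(t),\Pi\mathbf e\big)+\sum_{j=0}^k\sum_{i=1}^m\mu_{j,i}\big\langle r_{j,i}(\hat{\mathbf a}),e_j^{{\rm p}_i}\big\rangle=0\qquad\text{for all }\mathbf e\in\mathcal E.\tag{9}$$

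It then sets

$$u(t)=u^*(t)+K\hat a_0,\qquad\hat\xi(t+1)=\mathcal S(\hat{\mathbf a},K\hat a_0).\tag{10}$$

Write the left-hand side of (9) as $\langle\mathcal T(\hat{\mathbf a}),\mathbf e\rangle$ with $\mathcal T(\hat{\mathbf a})\in\mathcal E$.

**Theorem 1 (Controller realization).** For every $d$ and $\varphi\in\Phi_d$, equation (9) has exactly one solution with $C\hat a_0=y(t)-y^*(t)$. On this affine space, the iteration $\hat{\mathbf a}\leftarrow\hat{\mathbf a}-\varrho\,\mathcal T(\hat{\mathbf a})$ converges geometrically to the solution. The step size $\varrho>0$ and the rate can be chosen independently of $t$, $d$, $\varphi$ and the data.

*Proof.* See Appendix C.

The estimator therefore needs neither nonconvex optimization nor derivatives of $\varphi$.

### D. Closed-loop stability and performance

**Theorem 2 (Closed-loop guarantee).** Let level $k$ be feasible at $\gamma$. There are $c_0>0$ and $\theta\in(0,1)$ such that the controller (9)–(10) ensures

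$$\sum_{t=0}^T|z-z^*|^2\le\gamma^2\sum_{t=0}^T|w-w^*|^2+c_0|x(0)-x^*(0)|^2,$$

$$|x(t)-x^*(t)|^2\le c_0\Big(\theta^t|x(0)-x^*(0)|^2+\sum_{s<t}\theta^{t-1-s}|w(s)-w^*(s)|^2\Big).$$

These bounds hold for all $T$ and $t$, all $d$ and $\varphi\in\Phi_d$, and all targets, disturbances and initial states. In particular, $\gamma_\star\le\gamma_k$.

*Proof.* See Appendix D.

### E. Optimality

The next result turns infeasibility of the LMIs into one time-invariant plant on which every controller fails.

**Theorem 3 (Lower bound).** Under Assumption 1, there is a constant $c>0$, depending only on the matrices in (1), with the following property. Let $k\ge1$ and $0<\gamma<\gamma'$ satisfy

$$k\,(\gamma'/\gamma-1)>c\,(1+\gamma\gamma').\tag{11}$$

If level $k$ is infeasible at $\gamma'$, then there are $d$ and $\varphi\in\Phi_d$ such that, for every controller, some target and disturbance with $x(0)=x^*(0)$ give

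$$\sum_{t=0}^{k+1}|z-z^*|^2>\gamma^2\sum_{t=0}^{k+1}|w-w^*|^2.$$

*Proof.* See Appendix E.

**Theorem 4 (Exactness of the hierarchy).** Under Assumption 1,

$$\lim_{k\to\infty}\gamma_k=\gamma_\star,$$

including the case $\gamma_\star=\infty$. If $\gamma_\star<\infty$ and $k>c\gamma_\star^2$, with $c$ from Theorem 3, then

$$\gamma_\star\le\gamma_k\le\gamma_\star\,\frac{k+c}{k-c\gamma_\star^2}.\tag{12}$$

*Proof.* See Appendix F.

Hence, under Assumption 1, a controller of the form (9)–(10) achieves every gain above $\gamma_\star$ on the whole class. No controllers of Definition 1 achieve a gain below $\gamma_\star$ on the whole class, even if each is designed for its own plant.

## V. Examples

### A. The LPV bound can be unattainable from the output

Let $h\ge1$ and $\rho=1-1/h$. Consider

$$x_1^+=\rho x_1+w_1+u,\qquad x_2^+=\rho x_2+\varphi(x_1)+w_2,\qquad y=x_2,\qquad z=x.$$

Assumption 1 holds. Suppose that some level is feasible at $\gamma$. Insert $a^{\rm x}=(1,0)$, $a^{\rm p}=0$, $a^{\rm w}=(1/h,0)$ in (5) with $j=k$. Since $Fa=a^{\rm x}$, this gives $\gamma>h^2S_k$.

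Next, let $a^{\rm x}$ minimize $|x|_P^2$ subject to $x_2=1$, and take $a^{\rm p}=1/h$ and $a^{\rm w}=0$. Every input leaves $x_2^+=1$, so Lemma 1 gives $\lambda>h^2/\gamma$. As $S_k\ge\lambda$, we obtain $\gamma>h^2$. On the other hand, $u=u^*$ has gain at most $h^2+h$. By Theorem 4,

$$h^2\le\gamma_\star\le h^2+h.$$

For comparison, take $\gamma=\sqrt{10}\,h^{3/2}$ and

$$\gamma P=\operatorname{diag}(7h^2,2h),\quad\gamma\lambda=5h^2,\quad\gamma X_0=\operatorname{diag}(9h^2,3h),\quad\gamma S_0=7h.$$

These satisfy the LPV conditions of Remark 2. To verify this, use $u=-\rho x_1-w_1$ in $Q$, together with $(\rho x+v)^2\le\rho x^2+hv^2$ and $(p+w_2)^2\le2p^2+2w_2^2$. Thus $\gamma_\star$ exceeds the differential LPV bound by a factor of at least $\sqrt{h/10}$.

### B. No fixed level suffices for all plants

For an integer $D\ge1$, realize

$$q(t)=w(t-1),\quad p=\varphi(q),\quad y(t)=q(t-D),\quad z(t)=p(t-D)-u(t)$$

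with shift registers. Suppose that a level $k<D$ is feasible at $\gamma$. We sum (5) along two impulse responses of the linear part.

A unit impulse in $p$ never appears in $y$. Using $j=k$ throughout gives $S_k>1/\gamma$.

A unit impulse in $w$ at time zero does not appear in $y$ for $0\le t\le D$. Using $j=\min(k,D-t)$ at time $t$, and $X_0\succeq0$, gives $S_k<\gamma$.

Hence $\gamma_k\ge1$ for $k<D$, and the same argument applies after regularization. For the regularized plant, apply $u=u^*$ for $t<D$, and afterwards

$$u(t)=u^*(t)+\varphi\big(q^*(t-D)+y(t)-y^*(t)\big)-\varphi\big(q^*(t-D)\big).$$

This cancels the deviation of $p(t-D)$ up to the added process disturbance, so $\gamma_\star=O(\epsilon)$. For each fixed $k$, the ratio $\gamma_k/\gamma_\star$ is therefore unbounded over plants that satisfy Assumption 1.

## VI. Conclusion

We have given a convex output-feedback design for discrete-time Lipschitz plants that needs no scheduling measurement. Under Assumption 1, it approaches the best dimension-free universal gain of all deterministic causal controllers without preview. The essential step is to evaluate the nonlinearity at revised estimates of past states, which corresponds to multipliers that increase with the lag.

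The plants in the lower bound have dimension exponential in $k$, and their nonlinearities need not be smooth. The optimal gain in fixed dimension, the benefit of preview and a continuous-time counterpart are left for future research.

## Appendix A. Proof of Lemma 1

Let

$$\Sigma=\operatorname{diag}(P,\lambda_1I,\dots,\lambda_mI,\gamma^{-1}I),\qquad\Lambda=\operatorname{diag}(P,\lambda_1I,\dots,\lambda_mI,\gamma I),$$

partitioned like $\beta$ and $a$, respectively. Then $Q(a,u)=|Ma+Bu|_\Sigma^2-|a|_\Lambda^2$. Condition (4) says that $|M^\top\beta|_{\Lambda^{-1}}<|\beta|_{\Sigma^{-1}}$ for $0\ne\beta\in\ker B^\top$.

Assume (4). For $a\ne0$, put $b=(M+BK)a$ and $\beta=\Sigma b$. Optimality of $Ka$ gives $B^\top\beta=0$. If $b\neq0$, then

$$|b|_\Sigma^2=\langle M^\top\beta,a\rangle<|b|_\Sigma\,|a|_\Lambda.$$

So $|b|_\Sigma<|a|_\Lambda$ in every case, that is, $G(a)>0$.

Conversely, if $G$ is positive definite, then $M+BK$ is a strict contraction for these norms. Its transpose is a strict contraction for the dual norms and equals $M^\top$ on $\ker B^\top$. This gives (4). ∎

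## Appendix B. Proof of Lemma 2

Apply (7) with index $j-1$ to $(a_j,a_{j-1}^{\rm x})$ and sum over $j=1,\dots,k$. This gives $Z(\xi)\ge|a_0^{\rm x}|^2_{X_0-P}\ge0$.

Let $\mathbf e\in\mathcal E$ and put $e_{-1}^{\rm x}=Fe_0$. The terms containing $P$ cancel in the left-hand side of (8), which becomes

$$
\begin{aligned}
&|e_{k-1}^{\rm x}|_{X_k}^2-|e_k^{\rm x}|_{X_k}^2-\sum_{j=0}^{k-1}g_j(e_j,e_{j-1}^{\rm x})\\
&\quad+\big[\ell_\gamma(e_0)+S_0\cdot\sigma(e_0)\big]+\sum_{j=1}^k\big[g_{j-1}(e_j,e_{j-1}^{\rm x})+\mu_j\cdot\sigma(e_j)\big].
\end{aligned}
$$

For each $j=0,\dots,k$, the bracket belonging to $e_j$ equals $g_j(e_j,e_{j-1}^{\rm x})-\varepsilon|e_j|^2$. For $j=0$, this uses $Ce_0=0$. The expression therefore reduces to

$$|e_{k-1}^{\rm x}|_{X_k}^2-|e_k^{\rm x}|_{X_k}^2+g_k(e_k,e_{k-1}^{\rm x})-\varepsilon|\mathbf e|^2.$$

Now (7) with $j=k$ proves (8). ∎

## Appendix C. Proof of Theorem 1

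Let $\hat{\mathbf a}$ and $\hat{\mathbf a}'$ lie in the affine space, and put $\mathbf e=\hat{\mathbf a}-\hat{\mathbf a}'\in\mathcal E$. Since $\varphi_i$ is nonexpansive,

$$\big\langle r_{j,i}(\hat{\mathbf a})-r_{j,i}(\hat{\mathbf a}'),e_j^{{\rm p}_i}\big\rangle\ge|e_j^{{\rm p}_i}|^2-|C_ie_j^{\rm x}|\,|e_j^{{\rm p}_i}|\ge-\tfrac12\sigma_i(e_j).$$

Using $Q(e_0,0)\ge-G(e_0)$ and $Z\ge0$ in (8) gives

$$\sum_j\mu_j\cdot\sigma(e_j)\le G(e_0)+Z(\Pi\mathbf e)-\varepsilon|\mathbf e|^2.$$

Consequently,

$$\langle\mathcal T(\hat{\mathbf a})-\mathcal T(\hat{\mathbf a}'),\mathbf e\rangle\ge\tfrac12\big(G(e_0)+Z(\Pi\mathbf e)\big)+\tfrac\varepsilon2|\mathbf e|^2\ge\tfrac\varepsilon2|\mathbf e|^2.$$

The map $\mathcal T$ has a Lipschitz constant $L\ge\varepsilon$ that depends only on $G$, $Z$, the $\mu_j$ and the $C_i$. For $\varrho=\varepsilon/(2L^2)$, the iteration is a contraction of the affine space, with squared factor at most $1-\varepsilon^2/(4L^2)$. Banach's fixed-point theorem completes the proof. ∎

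## Appendix D. Proof of Theorem 2

Put $a(s)=0$ for $s<0$, so that $a^{{\rm p}_i}(s)=\psi_{s,i}(a^{\rm x}(s))$ for all $s$. Let $\mathbf a$ be the true window at time $t$, and define

$$\mathbf e=\mathbf a-\hat{\mathbf a}\in\mathcal E,\qquad\delta=\Pi\hat{\mathbf a}-\hat\xi(t),\qquad\mathcal V(t)=|a^{\rm x}(t)|_P^2+Z\big(\Pi\mathbf a-\hat\xi(t)\big).$$

The argument of $Z$ in $\mathcal V(t)$ is $\delta+\Pi\mathbf e$. By (3) and (10), its argument in $\mathcal V(t+1)$ is $\mathcal S(\mathbf e,0)$. Since $\sigma(a_0)\ge0$,

$$
\begin{aligned}
\mathcal D&:=\mathcal V(t+1)-\mathcal V(t)+\gamma^{-1}|z-z^*|^2-\gamma|w-w^*|^2\\
&\le Q(a_0,K\hat a_0)+Z(\mathcal S(\mathbf e,0))-Z(\delta+\Pi\mathbf e).
\end{aligned}
$$

Because $K\hat a_0$ minimizes $Q(\hat a_0,\cdot)$,

$$Q(a_0,K\hat a_0)=-G(\hat a_0)-2G(\hat a_0,e_0)+Q(e_0,0).$$

Expand $Z(\delta+\Pi\mathbf e)$ and use (9) for the cross terms. This yields

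$$\mathcal D\le-G(\hat a_0)-Z(\delta)+Q(e_0,0)+Z(\mathcal S(\mathbf e,0))-Z(\Pi\mathbf e)+2\sum_{j,i}\mu_{j,i}\langle r_{j,i},e_j^{{\rm p}_i}\rangle.$$

The matrix $e_j^{{\rm p}_i}+r_{j,i}=\psi_{t-j,i}(a_j^{\rm x})-\psi_{t-j,i}(\hat a_j^{\rm x})$ has norm at most $|C_ie_j^{\rm x}|$. Hence $2\langle r_{j,i},e_j^{{\rm p}_i}\rangle\le\sigma_i(e_j)$, and (8) gives

$$\mathcal D\le-G(\hat a_0)-Z(\delta)-\varepsilon|\mathbf e|^2.$$

Since $G$ is positive definite and $Z\ge0$, there is $c'>1$ with

$$\mathcal V(t)\le c'\big(G(\hat a_0)+Z(\delta)+\varepsilon|\mathbf e|^2\big).$$

With $\theta=1-1/c'$, we conclude that

$$\mathcal V(t+1)\le\theta\,\mathcal V(t)+\gamma|w-w^*|^2-\gamma^{-1}|z-z^*|^2.$$

Moreover, $\mathcal V(t)\ge|a^{\rm x}(t)|_P^2$, and $\mathcal V(0)$ is a quadratic form in $a^{\rm x}(0)$. Summing and iterating the last inequality give the two bounds. All forms act columnwise, so the constants do not depend on $d$ or $\varphi$. ∎

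## Appendix E. Proof of Theorem 3

We first turn a dual certificate into a tree of trajectories that the output cannot distinguish. We then place these trajectories in one nonlinearity. Finally, we select a branch of the tree in response to the controller.

For a quadratic form $f$ and $W\succeq0$, write $f[W]=f(a)$, where $a$ is any matrix with $aa^\top=W$. Diagonal blocks are denoted by $W^{\rm xx}$, $W^{\rm ww}$, and so on.

### Step 1: The dual certificate

Apply (K3) to (4), (5) and the strict version of (6), at $\gamma'$. Let $V\succeq0$ and $W_j\succeq0$ be the multipliers of (4) and (5), so that $B^\top V=0$ and $CW_j=0$. Denote the multipliers of (6) by

$$\begin{bmatrix}\Gamma_1&-\Gamma\\-\Gamma^\top&\Gamma_2\end{bmatrix}\succeq0,\qquad\begin{bmatrix}s_i&-o_i\\-o_i&\hat s_i\end{bmatrix}\succeq0,\qquad\chi_1,\dots,\chi_k\ge0.$$

Put $T_j=W_j+\dots+W_k$ and $\hat V=M^\top VM$. The coefficients of $X_1,\dots,X_k$ vanish, which gives

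$$FW_jF^\top=W_{j-1}^{\rm xx}\quad(1\le j<k),\qquad FT_jF^\top=T_{j-1}^{\rm xx}\quad(1\le j\le k).\tag{13}$$

The coefficients of $X_0$ and $Y$ give $\Gamma_1=FW_0F^\top$ and $\Gamma_2=\hat V^{\rm xx}-V^{\rm xx}$. Hence

$$\begin{bmatrix}FW_0F^\top&\Gamma\\\Gamma^\top&\hat V^{\rm xx}-V^{\rm xx}\end{bmatrix}\succeq0.\tag{14}$$

The coefficients of the $S_j$ and of $R$ give

$$\sigma_i[T_0]=s_i\ge0,\qquad\sigma_i[T_j]=\chi_{j,i}\ge0\quad(j\ge1),\qquad\hat\sigma_i[V]=\hat s_i\ge0.\tag{15}$$

If $V$ and $T_0$ were both zero, all multipliers would vanish. So at least one of them is nonzero. The constant term is nonnegative and $o_i\le\sqrt{s_i\hat s_i}$. Thus $J(\gamma')\ge0$, where

$$J(g)=\ell_g[T_0]+\hat\ell_g[V]+2\operatorname{tr}\Gamma+2\sum_i\sqrt{s_i\hat s_i}.$$

Define

$$E_{\rm z}=\operatorname{tr}(HT_0H^\top),\quad E_{\rm w}=\operatorname{tr}T_0^{\rm ww},\quad\hat E_{\rm w}=\operatorname{tr}\hat V^{\rm ww},\quad\hat E_{\rm z}=\operatorname{tr}V^{\rm zz}.$$

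Let $aa^\top=T_0$ and $\beta\beta^\top=V$. Assumption 1 and (15) imply

$$a^{\rm x}=L_{\rm z}Ha,\qquad|a^{\rm p}|\le|C_{\rm q}a^{\rm x}|,$$

$$\beta^{\rm x}=L_{\rm w}^\top(\alpha^{\rm w}-D_{\rm zw}^\top\beta^{\rm z}),\qquad|\beta^{\rm q}|\le|B_{\rm p}^\top\beta^{\rm x}+D_{\rm zp}^\top\beta^{\rm z}|.$$

Therefore the four energies are not all zero. Scale the certificate so that

$$(E_{\rm z}+\hat E_{\rm w})/\gamma'+\gamma\,(E_{\rm w}+\hat E_{\rm z})=1.$$

Then $J(\gamma)-J(\gamma')=\gamma'/\gamma-1$. Together with the preceding bounds, this gives

$$J(\gamma)\ge\gamma'/\gamma-1,\qquad\operatorname{tr}T_0^{\rm xx}\le c_1\gamma',\qquad\operatorname{tr}\hat V^{\rm xx}\le c_1(\gamma'+1/\gamma),\tag{16}$$

where $c_1$ depends only on the matrices in (1). We prove the theorem with $c=c_1(\|L_{\rm w}\|^2+\|L_{\rm z}\|^2)$.

### Step 2: A tree of hidden trajectories

We use the following factorization fact.

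**(F)** Let $W\succeq0$, and let $\mathcal U$ be a space of row vectors whose dimension is at least the size of $W$. If $x$ has rows in $\mathcal U$ and $xx^\top=LWL^\top$, then some $a$ with rows in $\mathcal U$ satisfies $aa^\top=W$ and $La=x$.

To see this, take any factor $a'$ of $W$ with rows in $\mathcal U$. The matrices $La'$ and $x$ have the same Gram matrix, so an orthogonal transformation of $\mathcal U$ maps the first to the second. Apply it to $a'$.

Fix an integer $\nu$ at least as large as the sizes of $T_0$, $V$ and the matrix in (14). By (13) and (F), there are matrices $b_\tau(t)$ with $\nu$ columns, for $1\le\tau\le k+1$ and $0\le t<\min(\tau,k)$, such that

$$b_\tau(t)b_\tau(t)^\top=\begin{cases}W_{\tau-1-t},&\tau\le k,\\T_{k-t},&\tau=k+1,\end{cases}$$

and $b_\tau^{\rm x}(t+1)=Fb_\tau(t)$ whenever both sides are defined. For $\tau\le k$, put $\zeta_\tau=Fb_\tau(\tau-1)$. By (14) and (F), there is $\vartheta_\tau$ with

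$$\vartheta_\tau\vartheta_\tau^\top=\hat V^{\rm xx}-V^{\rm xx},\qquad\langle\vartheta_\tau,\zeta_\tau\rangle=\operatorname{tr}\Gamma.\tag{17}$$

Fix $\eta\in(0,1)$, to be taken small at the end, and an integer $N\ge(m+2)/\eta$. Consider the rooted tree of words of length at most $k$ over $\{1,\dots,N\}$. A *branch* $\omega$ is a word of length $k$, and $\omega|\tau$ is its prefix of length $\tau$. Attach one extra node $\omega|(k+1)$ below each branch.

Give every node, including the root, its own block of $\nu$ columns. This defines $d$. Let $I_v\in\mathbb R^{\nu\times d}$ be the identity on the block of node $v$ and zero elsewhere. For $0\le t<k$, define

$$\tilde a(\omega,t)=\sum_{\tau=t+1}^{k+1}b_\tau(t)\,I_{\omega|\tau}.$$

Also put $\tilde a^{\rm x}(\omega,k)=Fb_{k+1}(k-1)I_{\omega|(k+1)}$. Then

$$\tilde a\tilde a^\top=T_0,\qquad C\tilde a=0,\qquad F\tilde a(\omega,t)=\zeta_{t+1}I_{\omega|(t+1)}+\tilde a^{\rm x}(\omega,t+1).\tag{18}$$

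Suppose that $\omega$ and $\omega'$ first differ at position $\tau>t$. Then $\tilde a(\omega,t)-\tilde a(\omega',t)$ has Gram matrix $2T_{\tau-1-t}$. By (15),

$$\sigma_i\big(\tilde a(\omega,t)-\tilde a(\omega',t)\big)\ge0\qquad\text{whenever }\omega|t=\omega'|t.\tag{19}$$

This is the point where the ordering of the multipliers is used.

### Step 3: The nonlinearity

A *scene* consists of a time $t\in\{0,\dots,k-1\}$ and a nonempty set $\Omega$ of branches with a common prefix of length $t$. Call $(\bar x,p^\circ)$ *admissible* for the scene if

$$|p_i^\circ+\tilde a^{{\rm p}_i}(\omega,t)|\le|C_i(\bar x+\tilde a^{\rm x}(\omega,t))|\qquad\text{for all }i\text{ and }\omega\in\Omega.$$

**Claim.** There is $\varphi\in\Phi_d$ with the following property. For every scene and every admissible $(\bar x,p^\circ)$, there are $x^*$ and $\bar p$ with $|\bar p-p^\circ|\le\eta$ and

$$\varphi_i\big(C_i(x^*+\bar x+\tilde a^{\rm x}(\omega,t))\big)-\varphi_i(C_ix^*)=\bar p_i+\tilde a^{{\rm p}_i}(\omega,t)\qquad\text{for all }i\text{ and }\omega\in\Omega.\tag{20}$$

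*Proof of the claim.* For each scene, choose a countable dense set of admissible pairs. Enumerate all chosen pairs, together with their scenes, as $(\bar x_l,p_l^\circ)$, $l\ge1$. Let *pattern* $l$ consist of $(-\bar x_l,-p_l^\circ)$ and the pairs $(\tilde a^{\rm x}(\omega,t),\tilde a^{\rm p}(\omega,t))$ for $\omega\in\Omega$. By (19) and admissibility, any two pairs $(x,p)$ and $(x',p')$ in one pattern satisfy $|p_i-p_i'|\le|C_i(x-x')|$.

Let $D_l$ bound all $|C_ix|$ and $|p_i|$ in pattern $l$. Since no $C_i$ is zero, some matrix lies outside all their kernels. Sufficiently fast growing multiples $O_l$ of this matrix satisfy

$$|C_i(O_l-O_{l'})|\ge2(D_l+D_{l'})\qquad\text{for all }i\text{ and }l\ne l'.$$

The assignments $C_i(O_l+x)\mapsto p_i$, over all $l$ and all $(x,p)$ in pattern $l$, then define a nonexpansive map. Extend it to $\varphi_i$ by (K1).

Given an admissible $(\bar x,p^\circ)$, choose a nearby $(\bar x_l,p_l^\circ)$ for the same scene. Set $x^*=O_l-\bar x$ and $\bar p_i=-\varphi_i(C_ix^*)$. Then (20) holds exactly, and $|\bar p_i-p_{l,i}^\circ|\le|C_i(\bar x-\bar x_l)|$. A sufficiently close choice gives $|\bar p-p^\circ|\le\eta$. This proves the claim.

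The plant is now fixed. It does not depend on the controller.

### Step 4: The target and the disturbance

Fix a controller. In the rest of the proof, time runs from $-1$ to $k$. We take $x(-1)=x^*(-1)=0$, $u^*=0$ and

$$w^*(t)=L_{\rm w}\big(x^*(t+1)-Ax^*(t)-B_{\rm p}p^*(t)\big).$$

With this choice, every sequence $x^*$ defines a target, and $y^*(t)=C_{\rm y}x^*(t)$. We specify $w$ through $w-w^*$. Hence $x^*(t+1)$ may be chosen after $u(t)$ is known. That choice changes neither the controller's data up to time $t$ nor the deviation $a^{\rm x}(t+1)$.

For each branch $\omega$, apply $w-w^*=L_{\rm w}\tilde a^{\rm x}(\omega,0)$ at time $-1$. This does not affect $y(-1)$. Therefore $\bar x(0):=B_{\rm u}u(-1)$ does not depend on $\omega$.

At time $t$, call the columns of nodes of depth at most $t$ *old*, and the others *new*. For $t=0,\dots,k$, we construct a node $v_t$ of depth $t$ and matrices $\bar x(t)$, $\alpha^{\rm x}(t)$ with two properties:

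- All branches through $v_t$ have produced the same controller data before time $t$, and along them $a^{\rm x}(t)=\bar x(t)+\tilde a^{\rm x}(\omega,t)$.
- The matrix $\alpha^{\rm x}(t)$ is supported on old columns and has Gram matrix $\hat V^{\rm xx}$.

For $t=0$, take the root and any such $\alpha^{\rm x}(0)$, with its sign chosen so that $\langle\alpha^{\rm x}(0),\bar x(0)\rangle\ge0$. The step from $t$ to $t+1$ has four parts.

*(a) The test matrix.* By (F), there is $\beta=\beta(t)$, supported on old columns, such that $\beta\beta^\top=V$ and $\alpha=M^\top\beta$ has first block $\alpha^{\rm x}(t)$. It satisfies $B^\top\beta=0$.

*(b) Discarding children.* Split a matrix $h$ as $h_{\rm old}+h_{\rm new}$. Say that $h$ *exposes* a child $v$ of $v_t$ if its part on the nodes at or below $v$ has squared norm greater than $\eta|h_{\rm new}|^2$. Any $h$ exposes fewer than $1/\eta$ children. If $v$ is not exposed and $f$ is supported at or below $v$, then

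$$|h+f|^2\ge|h_{\rm old}|^2+|h_{\rm new}|^2-2\sqrt\eta\,|h_{\rm new}|\,|f|+|f|^2\ge|h_{\rm old}|^2+(1-\eta)|f|^2.\tag{21}$$

Put $\bar q_i=C_i\bar x(t)$. Discard the children exposed by any $\bar q_i$, and let $\Omega$ be the set of branches through the remaining children.

*(c) The target state.* Let

$$s_i'=\max\{0,\ s_i-\eta\operatorname{tr}(C_iT_0^{\rm xx}C_i^\top)\},\qquad p_i^\circ=\frac{\alpha^{{\rm p}_i}}{|\alpha^{{\rm p}_i}|}\sqrt{|\bar q_{i,\rm old}|^2+s_i'}+n_i,$$

where the fraction is zero if $\alpha^{{\rm p}_i}=0$.

If $s_i'>0$, take $n_i=0$. Then, for $\omega\in\Omega$, (18) and (21) give

$$|p_i^\circ+\tilde a^{{\rm p}_i}|^2\le|\bar q_{i,\rm old}|^2+(1-\eta)|C_i\tilde a^{\rm x}|^2\le|\bar q_i+C_i\tilde a^{\rm x}|^2.$$

If $s_i'=0$, consider the map $C_i\tilde a^{\rm x}(\omega,t)\mapsto\tilde a^{{\rm p}_i}(\omega,t)$, $\omega\in\Omega$. It is nonexpansive by (19). Extend it by (K1) to a map between matrices supported on new columns, and let $-n_i$ be its value at $-\bar q_{i,\rm new}$. Then

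$$|n_i+\tilde a^{{\rm p}_i}|\le|\bar q_{i,\rm new}+C_i\tilde a^{\rm x}|,$$

while the old part of $p_i^\circ$ has norm at most $|\bar q_{i,\rm old}|$.

Thus $(\bar x(t),p^\circ)$ is admissible. Take $x^*(t)$ and $\bar p$ from the claim. Since $|\alpha^{{\rm p}_i}|^2=|\beta^{{\rm q}_i}|^2+\hat s_i$, the Cauchy–Schwarz inequality gives

$$\langle\alpha^{{\rm p}_i},p_i^\circ\rangle\ge|\beta^{{\rm q}_i}|\,|\bar q_{i,\rm old}|+\sqrt{\hat s_is_i'}.$$

Therefore

$$\langle\alpha^{\rm p},\bar p\rangle-\langle\beta^{\rm q},C_{\rm q}\bar x(t)\rangle\ge\sum_i\sqrt{\hat s_is_i'}-\eta|\alpha^{\rm p}|.\tag{22}$$

Apply $w-w^*=\alpha^{\rm w}/\gamma+\tilde a^{\rm w}(\omega,t)$. By (20), every $\omega\in\Omega$ then gives

$$a(t)=\bar a+\tilde a(\omega,t),\qquad\bar a=\operatorname{col}(\bar x(t),\bar p,\alpha^{\rm w}/\gamma).$$

Hence $y-y^*=C\bar a$ is the same for all $\omega\in\Omega$, and so is the input $u(t)$ returned by the controller.

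*(d) The next node.* Put $\bar z=H\bar a+D_{\rm zu}u(t)$ and $\bar x^+=F\bar a+B_{\rm u}u(t)$. Discard also the children exposed by $\bar z$. The remaining set $\mathcal C$ has $N'\ge1/\eta>1$ elements. For $v\in\mathcal C$, define

$$U_v=(1-1/N')^{-1/2}\Big(I_v-\frac1{N'}\sum_{v'\in\mathcal C}I_{v'}\Big).$$

These matrices satisfy

$$U_vU_v^\top=I,\qquad U_vI_v^\top=(1-1/N')^{1/2}I,\qquad\sum_{v\in\mathcal C}U_v=0.$$

By the last identity, some $v\in\mathcal C$ has $\langle\vartheta_{t+1}U_v,\bar x^+\rangle\ge0$. Set

$$v_{t+1}=v,\qquad\bar x(t+1)=\bar x^++\zeta_{t+1}I_v,\qquad\alpha^{\rm x}(t+1)=\beta^{\rm x}(t)+\vartheta_{t+1}U_v.$$

By (17) and (18), the two required properties hold at time $t+1$. The matrix $U_v$ is supported at depth $t+1$, while $\tilde a^{\rm x}(\omega,t+1)$ is supported at greater depths. Hence every branch through $v$ satisfies

$$\big\langle\alpha^{\rm x}(t+1)-\beta^{\rm x}(t),\,a^{\rm x}(t+1)\big\rangle\ge(1-1/N')^{1/2}\operatorname{tr}\Gamma.\tag{23}$$

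After $k$ steps, one branch $\omega=v_k$ remains. Take $x^*(k)=x^*(k+1)=0$ and $w(k)=w^*(k)$. This fixes a target and a disturbance. Since the controller is deterministic and causal, running it on these signals reproduces the inputs used above.

### Step 5: The energy balance

Along this trajectory, put $\pi(t)=\langle\alpha^{\rm x}(t),a^{\rm x}(t)\rangle$, and let $0\le t<k$. Since $B^\top\beta=0$, we have $\langle\beta,Ma+Bu\rangle=\langle\alpha,a\rangle$. The matrices $\alpha$ and $\beta$ are supported on old columns, and $\tilde a$ on new ones. So (3), (22) and (23) give

$$\langle\beta^{\rm z},z-z^*\rangle\ge\pi(t)-\pi(t+1)+(1-1/N')^{1/2}\operatorname{tr}\Gamma+\sum_i\sqrt{\hat s_is_i'}-\eta|\alpha^{\rm p}|+\hat E_{\rm w}/\gamma.$$

Apply (21) to $z-z^*=\bar z+H\tilde a$, and complete the square on the old columns:

$$\gamma^{-1}|z-z^*|^2\ge2\langle\beta^{\rm z},z-z^*\rangle-\gamma\hat E_{\rm z}+(1-\eta)E_{\rm z}/\gamma.$$

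Also, $\gamma|w-w^*|^2=\hat E_{\rm w}/\gamma+\gamma E_{\rm w}$. Combining these three relations yields

$$\gamma^{-1}|z-z^*|^2-\gamma|w-w^*|^2\ge2\pi(t)-2\pi(t+1)+J(\gamma)-\epsilon_\eta,\tag{24}$$

where

$$\epsilon_\eta=\eta\Big(E_{\rm z}/\gamma+2|\operatorname{tr}\Gamma|+2\sqrt{\operatorname{tr}\hat V^{\rm pp}}\Big)+2\sum_i\Big(\sqrt{\hat s_is_i}-\sqrt{\hat s_is_i'}\Big).$$

This error does not depend on the controller and tends to zero as $\eta\to0$.

It remains to treat the two end points. At time $-1$,

$$\gamma|w-w^*|^2\le\gamma\|L_{\rm w}\|^2\operatorname{tr}T_0^{\rm xx}.$$

At time $k$, Assumption 1 gives $a^{\rm x}(k)=L_{\rm z}(z-z^*)$, so

$$\gamma^{-1}|z-z^*|^2-2\pi(k)\ge-\gamma\|L_{\rm z}\|^2\operatorname{tr}\hat V^{\rm xx}.$$

Finally, $\pi(0)\ge0$. Summing (24) and using (16), we obtain

$$\sum_{t=-1}^k\big(\gamma^{-1}|z-z^*|^2-\gamma|w-w^*|^2\big)\ge k(\gamma'/\gamma-1)-c(1+\gamma\gamma')-k\epsilon_\eta.$$

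By (11), the right-hand side is positive if $\eta$ was chosen small enough in Step 2. ∎

## Appendix F. Proof of Theorem 4

Theorem 2 gives $\gamma_\star\le\gamma_k$ for all $k$. This settles the case $\gamma_\star=\infty$.

Otherwise, let $k>c\gamma_\star^2$, and choose $\gamma>\gamma_\star$ with $k>c\gamma^2$. Every

$$\gamma'>\gamma\,\frac{k+c}{k-c\gamma^2}$$

satisfies (11). If level $k$ were infeasible at such a $\gamma'$, Theorem 3 would give a plant with $\gamma(\varphi)\ge\gamma>\gamma_\star$, contradicting (2). Hence $\gamma_k\le\gamma(k+c)/(k-c\gamma^2)$. Letting $\gamma\downarrow\gamma_\star$ proves (12), and the limit follows. ∎
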